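\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ncov}{N_{\mathrm{cover}}}
\newcommand{\Ndes}{N_{\mathrm{design}}}

\title{Sharp Calibration Bounds for Probe Design\\ with Margins Bounded Away from 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To identify one of $M$ language models, Das and Gupta first learn from
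calibration samples which of $A_0$ evaluations tell which models apart.
Responses are reduced to $K$ categories. Pairs at $\ell_1$ distance at least
$\eta_+$ must be accepted, and pairs at distance below $\eta_-$ must be
rejected. Their procedure draws $O((K+\ell)/g^2)$ samples per model and
evaluation, where $g=\eta_+-\eta_-$, $\ell=\log(MA_0/\beta)$, and $\beta$ is
the failure probability. We determine how far this can be lowered. For
$\beta\leq1/3$ and $\eta_+$ bounded away from its largest possible value $2$,
we find the worst-case number of samples up to constant factors, jointly in all
parameters. A one-shot procedure attains it, and the lower bound holds for
adaptive procedures. When $g\leq\eta_-$, the answer is of order
$(\ell+K/\log(e+K/\ell))/g^2$ per model and evaluation. If only a cheapest
design is wanted and $A_0\geq2M$, the optimal adaptive rate is given by the
same formula with $\ell=\log(M/\beta)$. The case of two models and one
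evaluation is tolerant closeness testing. There, in the same range of
parameters, our result closes the $\log K$ gap left by Canonne, Jain, Kamath
and Li and gives the optimal dependence on the confidence.
\end{abstract}

\section{Introduction}

Consider an evaluator who wants a cheap set of probes that distinguishes every
two of $M$ candidate models, but who can learn about the candidates only by
sampling them. Das and Gupta \cite{dasgupta} cast the choice of probes as a
weighted set cover problem. They estimate the cover instance from empirical
response laws, using two margins $\eta_-<\eta_+$. With $A_0$ evaluations, $K$
response categories and failure probability $\beta$, their Theorem~4.2 spends
on the order of $MA_0(K+\log(MA_0/\beta))/g^2$ samples, where
$g:=\eta_+-\eta_-$. They give no lower bound.

We find the optimal order. Put
\begin{equation}
    t:=\min\{\eta_-,g\},
    \qquad
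    T:=K\left(\frac{t}{g^2}+\frac{t^2}{g^4}\right),
    \label{eq:T}
\end{equation}
and, for $\ell\geq1$,
\begin{equation}
    n^\star(\ell)
    :=
    \frac{\ell}{g^2}
    +\frac{\sqrt{K\ell}}{g^2}
    +\frac{K^{2/3}\ell^{1/3}}{g^{4/3}}
    +\frac{T}{\log(e+Tt^2/\ell)}.
    \label{eq:rate}
\end{equation}
Let $\beta\leq1/3$ and $\eta_+\leq2-\varepsilon$. Up to factors depending only
on $\varepsilon$, learning the cover instance takes
$MA_0\,n^\star(\log(MA_0/\beta))$ samples in the worst case, with or without
adaptivity (Theorem~\ref{thm:cover}). If also $A_0\geq2M$, then adaptively
finding an $\eta_-$-separating design that costs no more than the best
$\eta_+$-separating one takes $MA_0\,n^\star(\log(M/\beta))$ samples
(Theorem~\ref{thm:design}).

Most of the work concerns a single pair of laws. This is the problem of
tolerant closeness testing, and calibration needs it at very small error
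probabilities. To our knowledge only parts of \eqref{eq:rate} were known. The
first three terms are the optimal rate with no tolerance, found at constant
confidence in \cite{cdvv} and at every confidence in \cite{dgkpp}. The rate
$K/(g^2\log K)$ for estimating the distance at constant confidence is due to
Valiant and Valiant \cite{vv} and to Jiao, Han and Weissman \cite{jhw}. The
closest work is that of Canonne, Jain, Kamath and Li \cite{cjkl}. At constant
confidence, and for $\eta_-$ at most a small multiple of $\eta_+$, they place
the last term between $T/\log K$ and $T$. Neither bound is sharp in general
(Remark~\ref{rem:tolerant}). Tolerant testing in other models is studied in
\cite{kmwb}, and testing identity to a known law at every confidence in
\cite{tilt}.

Our upper bound learns a witness set from one batch of samples and scores it
on another, as in the classification tests of \cite{ghp}. We then extrapolate
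the score to a larger sample size. Such extrapolation goes back to Good and
Toulmin \cite{goodtoulmin}; see also \cite{osw,hosw}. It works here because
the bias of the score is a positive mixture of decaying exponentials in the
sample size. Our lower bound uses moment matching \cite{lns,wuyang,cjkl} and
hides the unmatched moments behind heavy categories common to both laws, a
device from \cite{bfrsw}. The passage from one pair to many draws on ideas
from computation with noisy bits \cite{frpu} and from elimination algorithms
for bandits \cite{emm}.

\section{Calibration with two margins}
\label{sec:setup}

\subsection{Candidates, modules and samples}

We use the model of \cite{dasgupta}. There are $M\geq2$ candidates,
$m:=\binom M2$ pairs of candidates, and $A_0\geq1$ evaluations. Under
evaluation $a$, candidate $i$ produces a category with unknown law $Q_i^a$ on
$[K]$, where $K\geq2$. A \emph{dictionary} is a finite family of modules. A
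module $u$ has a positive cost and a nonempty set $\mathcal A_u$ of
evaluations, and every evaluation lies in some module. Put
\[
    \mathcal C_u(\eta)
    :=
    \Bigl\{(i,j):i<j,\ \max_{a\in\mathcal A_u}\|Q_i^a-Q_j^a\|_1\geq\eta\Bigr\}.
\]
A design is a set $S$ of modules, and $\cost(S)$ is the sum of their costs. It
is \emph{$\eta$-separating} if the sets $\mathcal C_u(\eta)$, $u\in S$, cover
all $m$ pairs.

Fix $0<\eta_-<\eta_+\leq2$ and $\beta\in(0,1/3]$. We call a pair of laws
$(P,Q)$ \emph{near} if $\|P-Q\|_1<\eta_-$ and \emph{far} if
$\|P-Q\|_1\geq\eta_+$. A calibration procedure knows the dictionary and the
parameters, and draws independent samples from the laws $Q_i^a$. It may
randomize, and it may use past samples to decide where to sample next and when
to stop. It is \emph{one-shot} if all sample sizes are fixed beforehand.
Computation is not charged.

\subsection{Two calibration tasks}

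\begin{definition}[Calibration costs]
\label{def:tasks}
In the \emph{cover task}, a procedure must return sets
$\widehat{\mathcal C}_u$ with
\[
    \mathcal C_u(\eta_+)\subseteq\widehat{\mathcal C}_u\subseteq\mathcal C_u(\eta_-)
    \qquad\text{for all }u.
\]
In the \emph{design task}, it must return an $\eta_-$-separating design whose
cost is at most that of every $\eta_+$-separating design. If there is no
$\eta_+$-separating design, it may report this instead.

For a given dictionary, take the least worst-case expected number of samples
among procedures that succeed with probability at least $1-\beta$ for all
response laws. Let $\Ncov$ and $\Ndes$ be the suprema of this quantity over
dictionaries, for the two tasks respectively.
\end{definition}

Theorem~4.2 of \cite{dasgupta}, with an exact cover solver, solves both tasks.

Logarithms are natural. We write $c,C$ for positive constants that may change
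from line to line. They are absolute in upper bounds and depend only on
$\varepsilon$ in lower bounds. We will use that $g\leq2$, $t\leq1$,
$T\leq3K/g^2$, and
\begin{equation}
    n^\star(\ell)\leq n^\star(b\ell)\leq b\,n^\star(\ell)
    \qquad\text{for }b\geq1.
    \label{eq:scaling}
\end{equation}
For the last term of \eqref{eq:rate}, the second inequality follows from
$\log(e+X)\leq(1+\log b)\log(e+X/b)$.

\section{Estimating a separation from extrapolated witnesses}
\label{sec:upper}

\subsection{The statistic}

\begin{lemma}[Extrapolation weights]
\label{lem:weights}
For each integer $J\geq1$ there are real numbers $\alpha_1,\ldots,\alpha_J$
with $\sum_j\alpha_j=1$, $\sum_j|\alpha_j|\leq9^J/J^2$, and
\[
    0\leq\sum_{j=1}^J\alpha_je^{-jv/J}\leq\frac{1}{1+Jv/3}
    \qquad\text{for all }v>0.
\]
\end{lemma}

\begin{proof}
Let $U_{J-1}$ be the Chebyshev polynomial defined by
$U_{J-1}(\cos\phi)=\sin(J\phi)/\sin\phi$. Its square is even, so
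$R(z):=zU_{J-1}(\sqrt z)^2/J^2$ is a polynomial of degree $J$ with $R(0)=0$
and $R(1)=1$. Write $R(z)=\sum_j\alpha_jz^j$. By the recurrence
$U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$, the absolute values of the coefficients of
$U_{J-1}$ sum to at most $3^{J-1}$. This gives the bound on
$\sum_j|\alpha_j|$.

Write $e^{-v/J}=\cos^2\phi$ with $0<\phi<\pi/2$, and let $y:=J\tan\phi$. Then
$y\geq J\phi$, $y^2=J^2(e^{v/J}-1)\geq Jv$, and
$R(e^{-v/J})=\sin^2(J\phi)/y^2\geq0$. It remains to bound this by
$1/(1+y^2/3)$. For $y\leq\pi/2$, use $\sin^2(J\phi)\leq\sin^2y$ and
$1/\sin^2y\geq1/y^2+1/3$. For $y>\pi/2$, use $y^2\geq1+y^2/3$.
\end{proof}

Let $P,Q$ be laws on $[K]$, and let $n,J\geq1$ be integers. Let samples from
$P$ and from $Q$ arrive according to independent Poisson processes of rate $n$
on the time interval $[0,1]$. Let $D_k(\tau)$ be the number of $P$-samples in
category $k$ by time $\tau$, minus the corresponding number of $Q$-samples.
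Draw $n$ further samples from each law, with empirical laws
$\widehat P,\widehat Q$, and set
\begin{equation}
    W_k:=\sum_{j=1}^J\alpha_j\sgn D_k(j/J),
    \qquad
    \widehat d:=\sum_{k=1}^KW_k\bigl(\widehat P(k)-\widehat Q(k)\bigr),
    \label{eq:statistic}
\end{equation}
where $\sgn0=0$. The next result says that the bias of $\widehat d$ is governed
by $nJ$ in place of $n$, at the price of noise that is exponential in $J$.

\begin{proposition}[Bias and concentration]
\label{prop:statistic}
Let $d:=\|P-Q\|_1$ and $r:=4\bigl(\sqrt{K/(nJ)}+K/(nJ)\bigr)$. Then
\begin{equation}
    \frac{d^2}{d+r}\leq\E\widehat d\leq d.
    \label{eq:bias}
\end{equation}
There is an absolute constant $C_1$ such that the average $\overline d$ of $N$
independent copies of $\widehat d$ satisfies, for all $\ell>0$,
\begin{equation}
    \PP\left(|\overline d-\E\widehat d|\geq C_19^J\sqrt{\frac{\ell}{nN}}\right)
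    \leq2e^{-\ell}.
    \label{eq:concentration}
\end{equation}
\end{proposition}

\begin{proof}
Categories with $P(k)=Q(k)$ contribute nothing to the mean. Fix another
category and put $x:=nP(k)$, $y:=nQ(k)$, and $f_i(\tau):=\PP(D_k(\tau)=i)$.
The process $D_k$ steps up at rate $x$ and down at rate $y$. The Poisson
series give $xf_{-1}=yf_1$, so
\[
    \frac{\mathrm d}{\mathrm d\tau}\E\sgn D_k(\tau)
    =x(f_0+f_{-1})-y(f_0+f_1)=(x-y)f_0.
\]
Let $V:=x+y-2\sqrt{xy}\cos\Phi>0$, with $\Phi$ uniform on $[0,\pi]$. Since
$\E\cos^{2i}\Phi=4^{-i}\binom{2i}{i}$ and the odd moments vanish,
\[
    f_0(\tau)=e^{-\tau(x+y)}\sum_{i\geq0}\frac{(\tau^2xy)^i}{(i!)^2}=\E e^{-\tau V}.
\]
Integrating in $\tau$ and using $\sum_j\alpha_j=1$ gives
\[
    (x-y)\,\E W_k=(x-y)^2\,\E\,\frac{1-\sum_j\alpha_je^{-jV/J}}{V}.
\]
By Lemma~\ref{lem:weights}, the fraction lies between $1/(V+3/J)$ and $1/V$.
For $z\geq0$,
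\[
    \E\frac1{V+z}
    =\bigl((x+y+z)^2-4xy\bigr)^{-1/2}
    =\bigl((x-y)^2+2z(x+y)+z^2\bigr)^{-1/2}.
\]
Therefore
\[
    \frac{(x-y)^2}{|x-y|+\sqrt{6(x+y)/J}+3/J}
    \leq(x-y)\,\E W_k\leq|x-y|.
\]
The middle terms sum over $k$ to $n\E\widehat d$. The denominators on the left
sum to at most $nd+\sqrt{12nK/J}+3K/J\leq n(d+r)$. The Cauchy--Schwarz
inequality now gives \eqref{eq:bias}.

For concentration we use the norm
$\|Z\|_{\psi_2}:=\inf\{\sigma>0:\E e^{Z^2/\sigma^2}\leq2\}$. Centering
increases it by at most a constant factor, and independent centered variables
satisfy $\|\sum_iZ_i\|_{\psi_2}^2\leq C\sum_i\|Z_i\|_{\psi_2}^2$
\cite[Section~2.6]{vershynin}. Fix $\tau\in[1/J,1]$ and let
\[
    Z_k:=|P(k)-Q(k)|-(P(k)-Q(k))\sgn D_k(\tau).
\]
Put $b:=\tau(\sqrt x-\sqrt y)^2$. If $x>y>0$, then
\[
    \PP(Z_k\neq0)=\PP(D_k(\tau)\leq0)\leq\E(y/x)^{D_k(\tau)/2}=e^{-b}.
\]
The bound $\PP(Z_k\neq0)\leq e^{-b}$ extends to all $x\neq y$ by symmetry and
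continuity, and $Z_k=0$ when $x=y$. Also
$Z_k^2\leq4(P(k)-Q(k))^2\leq b\sigma_k^2$, where
$\sigma_k^2:=8(P(k)+Q(k))/(\tau n)$. Hence $\|Z_k\|_{\psi_2}\leq\sigma_k$. The
$Z_k$ are independent and $\sum_k\sigma_k^2\leq16J/n$. The triangle inequality
over the times $\tau=j/J$ then gives
\[
    \Bigl\|\sum_kW_k(P(k)-Q(k))-\E\widehat d\Bigr\|_{\psi_2}
    \leq C\sqrt{J/n}\,\sum_j|\alpha_j|\leq\frac{C9^J}{\sqrt n}.
\]
Given $W$, the remainder $\widehat d-\sum_kW_k(P(k)-Q(k))$ is a sum of $2n$
independent centered terms, each bounded by $2\cdot9^J/n$. So its norm is also
at most $C9^J/\sqrt n$. Thus
$\|\overline d-\E\widehat d\|_{\psi_2}\leq C_19^J/\sqrt{nN}$, and Markov's
inequality gives \eqref{eq:concentration}.
\end{proof}

\subsection{Choosing the degree}

\begin{lemma}[Separation of the means]
\label{lem:means}
There is an absolute constant $C_2\geq4$ with the following property. For
$\ell\geq1$ and $n:=\lceil C_2n^\star(\ell)\rceil$, one can choose $J$ so that,
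with $s:=C_19^J\sqrt{\ell/n}$, every near pair has $\E\widehat d<\eta_-$ and
every far pair has $\E\widehat d\geq\eta_-+4s$.
\end{lemma}

\begin{proof}
The claim for near pairs is immediate from \eqref{eq:bias}. For far pairs it
is enough to arrange
\begin{equation}
    rt\leq g^2/2,\qquad s\leq g/16,\qquad rs\leq g^2/16.
    \label{eq:three}
\end{equation}
Indeed, $\eta_+/\eta_-\geq g/t$, so the first condition gives
$\eta_-r\leq\eta_+g/2$. Since $d^2/(d+r)$ increases with $d$, it follows that
\[
    \E\widehat d-\eta_-
    \geq\frac{\eta_+g-\eta_-r}{\eta_++r}
    \geq\frac{\eta_+g}{2(\eta_++r)}
    \geq\frac{g^2}{2(g+r)}\geq4s.
\]

Let $X:=Tt^2/\ell$ and $J:=1+\lfloor\frac15\log\max\{1,X\}\rfloor$. Then
$7J\geq\log(e+X)$, so $nJ\geq C_2T/7$ and
\[
    \frac K{nJ}\leq\frac7{C_2}\min\left\{\frac{g^2}t,\frac{g^4}{t^2}\right\}.
\]
For large $C_2$ this gives the first condition in \eqref{eq:three}.

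If $X\geq1$, then $81^J\leq81X^{0.9}$, and
\[
    \frac{s^2}{t^2}=\frac{C_1^281^J\ell}{nt^2}
    \leq\frac{81C_1^2}{C_2}\cdot\frac{\log(e+X)}{X^{0.1}}.
\]
For large $C_2$ we get $s\leq t/16$, which implies the other two conditions.
If $X<1$, then $J=1$. So $s\leq C\sqrt{\ell/n}$ and
$rs\leq C(\sqrt{K\ell}/n+K\sqrt\ell/n^{3/2})$, and the two conditions follow
from the first three terms of \eqref{eq:rate}.
\end{proof}

\section{Pairs that few samples cannot classify}
\label{sec:lower}

Throughout this section $\varepsilon\in(0,1]$ and $\eta_+\leq2-\varepsilon$.
To handle adaptive stopping, we need a lower bound that applies even when only
one of the two error probabilities is small.

\begin{definition}[Confusability]
The margins are \emph{$(n,\ell)$-confusable} if there are a prior $\Pi_0$ on
near pairs and a prior $\Pi_1$ on far pairs with the following property. Every
randomized test that sees $\lfloor n\rfloor$ samples from each law, and accepts
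with probability at least $1/2$ under $\Pi_0$, accepts with probability at
least $e^{-\ell}$ under $\Pi_1$.
\end{definition}

This property persists when $n$ is decreased. We will verify it through the
Cauchy--Schwarz inequality
\begin{equation}
    \PP_0(\text{accept})^2
    \leq\bigl(1+\chi^2(\PP_0\|\PP_1)\bigr)\,\PP_1(\text{accept}).
    \label{eq:cs}
\end{equation}

\subsection{Matching moments}

Let $\kappa:=\varepsilon/14$. Let $\zeta$ equal $-1$ with probability
$1-\kappa$ and $1/\kappa-1$ with probability $\kappa$. Thus $\E\zeta=0$,
$|\zeta|\leq1/\kappa$, and $\E|\zeta|=2(1-\kappa)$. For $\lambda>0$ and an
integer $J\geq1$, put
\begin{equation}
    \mu:=\max\{\lambda,J\},\quad
    B:=\sqrt{\mu J},\quad
    I:=[\mu-B,\mu+B],\quad
    w:=\sqrt{\lambda/J}+1/J.
    \label{eq:interval}
\end{equation}
Then $J\leq B\leq\mu$ and $w\leq2B$. The interval $I$ is either centered at
$\lambda$ or equal to $[0,2J]$ with $\lambda<J$. In both cases it contains
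every $x\geq0$ with $|x-\lambda|\leq w/4$.

The next lemma imitates a frequent perturbation of size $h$ by rare
perturbations whose mean size is only of order $h^2/w$.

\begin{lemma}[Imitating a perturbation]
\label{lem:moments}
If $0<h\leq\min\{\lambda,\kappa w/4\}$, there is a signed measure $\nu$ on $I$
with
\[
    \int|x-\lambda|\,\mathrm d|\nu|\leq\frac{Ch^2}{w},
    \qquad
    |\nu|(I)\leq\frac{Ch^2}{w^2},
\]
such that every polynomial $p$ of degree at most $8J$ satisfies
\begin{equation}
    \E p(\lambda+h\zeta)-p(\lambda)=\int\bigl(p(x)-p(\lambda)\bigr)\,\mathrm d\nu(x).
    \label{eq:matching}
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ have degree at most $8J$, and write $\|q\|_I:=\max_I|q|$. The
inequalities of Markov and Bernstein \cite[Section~5.1]{borwein} state that,
for $x\in I$,
\[
    |q'(x)|\leq\|q\|_I\min\left\{\frac{(8J)^2}{B},\ \frac{8J}{\sqrt{B^2-(x-\mu)^2}}\right\}.
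\]
We claim that
\begin{equation}
    |q'(x)|\leq128\|q\|_I/w
    \qquad\text{for }x\in I,\ |x-\lambda|\leq w/4.
    \label{eq:derivative}
\end{equation}
If $\lambda\leq1/J$, then $w\leq2/J$ and the first bound suffices. Otherwise
$w\leq2\sqrt{\lambda/J}$, and the second bound suffices once
$B^2-(x-\mu)^2\geq\lambda J/4$. For $\lambda\geq J$ this holds because
$B^2=\lambda J$ and $(x-\mu)^2\leq\lambda/4$. For $1/J<\lambda<J$ it holds
because $B^2-(x-\mu)^2=x(2J-x)$ and $\lambda/2\leq x\leq3\lambda/2$.

Let $I':=\{x\in I:|x-\lambda|\geq w/512\}$. Every point of $I\setminus I'$ is
within $w/256$ of $\lambda+w/512\in I'$, so \eqref{eq:derivative} gives
$\|q\|_I\leq2\|q\|_{I'}$. Since $\E\zeta=0$, it also gives
\[
    \bigl|\E[h\zeta\,q(\lambda+h\zeta)]\bigr|
    =\bigl|\E[h\zeta\,(q(\lambda+h\zeta)-q(\lambda))]\bigr|
    \leq\frac{Ch^2}{w}\|q\|_{I'}.
\]
By the Hahn--Banach and Riesz theorems, this linear functional of $q$ is
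integration against a signed measure $\widetilde\nu$ on $I'$ of total
variation at most $Ch^2/w$. Set
$\mathrm d\nu:=\mathrm d\widetilde\nu/(x-\lambda)$, and take
$q(x):=(p(x)-p(\lambda))/(x-\lambda)$ to obtain \eqref{eq:matching}.
\end{proof}

\subsection{One pair}

\begin{proposition}[Confusable margins]
\label{prop:confusable}
If $\eta_+\leq2-\varepsilon$ and $\ell\geq6$, then the margins are
$(c\,n^\star(\ell),\ell)$-confusable, where $c>0$ depends only on
$\varepsilon$.
\end{proposition}

\begin{proof}
It is enough to treat the terms of \eqref{eq:rate} separately.

\smallskip\noindent\emph{Step 1: the first term.}
Let $d_0:=\eta_--t$ and $d_1:=\eta_+$. Let $\Pi_i$ be concentrated on the pair
$P_i=(\frac12+\frac{d_i}4,\frac12-\frac{d_i}4)$,
$Q_i=(\frac12-\frac{d_i}4,\frac12+\frac{d_i}4)$, whose distance is $d_i$. Since
$d_1-d_0\leq2g$, one sample has $\chi^2$-divergence at most
$2g^2/\varepsilon$. With $n\leq\varepsilon\ell/(8g^2)$ samples from each law,
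we have $1+\chi^2\leq e^{\ell/2}$. By \eqref{eq:cs}, the acceptance
probability under $\Pi_1$ is at least $e^{-\ell/2}/4\geq e^{-\ell}$.

\smallskip\noindent\emph{Step 2: parameters for the other terms.}
Let $X:=Tt^2/\ell$. We handle two cases together:
\begin{align*}
    \text{(A)}\quad&J:=1,
    &\overline n&:=\max\bigl\{\sqrt{K\ell}/g^2,\ K^{2/3}\ell^{1/3}/g^{4/3}\bigr\};\\
    \text{(B)}\quad&J:=\lceil\log(e+X)\rceil,
    &\overline n&:=T/J.
\end{align*}
We choose a small constant $c_0\leq1$, and after it a large constant $C_0$.
Unnamed constants below depend on neither. If $\overline n\leq C_0\ell/g^2$,
Step~1 already gives confusability at a constant multiple of $\overline n$. So
assume $\overline n>C_0\ell/g^2$. We prove confusability at
$n:=c_0\overline n$.

Taking $C_0$ large makes both of the ratios
\begin{equation}
    K/\ell\qquad\text{and}\qquad n/(J\ell)
    \label{eq:large}
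\end{equation}
as large as we wish. For the first, use $\overline n\leq3(K+\ell)/g^2$. For the
second, $n/\ell\geq c_0C_0/4$ suffices in case~(A), and in case~(B) when $X$
is bounded. In case~(B) we also have $n/(J\ell)\geq c_0X/J^2$, which tends to
infinity with $X$.

Set
\[
    N:=\left\lfloor\frac{K-2}2\right\rfloor,\quad
    \lambda:=\frac{4n}N,\quad
    \vartheta:=1-\frac{\eta_--t}2,\quad
    b:=\frac{g+t}{\vartheta},\quad
    h:=\frac{b\lambda}{2-\varepsilon},
\]
and define $\mu,B,I,w$ by \eqref{eq:interval}. We have
$\vartheta\geq\varepsilon/2$ and $\vartheta\eta_+\geq g+t$. Hence
$h\leq Cg\lambda$ and $h\leq\lambda$.

In case~(A), $\lambda\leq Cc_0/g^2$, so $h/w\leq Cg\sqrt\lambda\leq C\sqrt{c_0}$.
In case~(B), $\lambda J\leq Cc_0\max\{t/g^2,t^2/g^4\}$, so
\[
    \lambda/w\leq\min\{\lambda J,\sqrt{\lambda J}\}\leq C\sqrt{c_0}\,t/g^2.
\]
In that case we therefore have
\begin{equation}
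    h/w\leq C\sqrt{c_0},\qquad h^2/w\leq C\sqrt{c_0}\,t\lambda.
    \label{eq:caseB}
\end{equation}
For small $c_0$, both cases have $h\leq\kappa w/4$, and so
$\lambda+h\zeta\in I$. Let $\nu:=0$ in case~(A), and take $\nu$ from
Lemma~\ref{lem:moments} in case~(B). For small $c_0$,
\begin{equation}
    |\nu|(I)\leq\kappa,\qquad
    \int|x-\lambda|\,\mathrm d|\nu|\leq\kappa t\lambda/2.
    \label{eq:nu-small}
\end{equation}

\smallskip\noindent\emph{Step 3: the priors.}
Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, and define probability
measures on $I$ by
\[
    \rho_0:=\frac{\delta_\lambda+\nu^++\nu^-(I)\delta_\lambda}{1+|\nu|(I)},
    \qquad
    \rho_1:=\frac{\operatorname{Law}(\lambda+h\zeta)+\nu^-+\nu^+(I)\delta_\lambda}{1+|\nu|(I)}.
\]
In case~(B), their moments agree up to order $8J$ by \eqref{eq:matching}.

Under hypothesis $i\in\{0,1\}$, draw $N$ independent pairs $(x_k,y_k)$ as
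follows. With probability $\omega:=\kappa\lambda/\mu$, set $x_k=y_k=\mu$.
Otherwise set $y_k=\lambda$ and draw $x_k$ from $\rho_i$. Let
$Z:=\frac12\sum_k(x_k+y_k)$. Since $y_k\geq\lambda$, we always have $Z\geq2n$.
Define laws $P',Q'$ on $[2N]$ by
\[
    P'(2k-1)=Q'(2k)=\frac{x_k}{2Z},
    \qquad
    P'(2k)=Q'(2k-1)=\frac{y_k}{2Z}.
\]
Their distance is $d':=\sum_k|x_k-y_k|/Z$. Finally let
\[
    P:=\vartheta P'+(1-\vartheta)\delta_{K-1},
    \qquad
    Q:=\vartheta Q'+(1-\vartheta)\delta_K.
\]
Then $\|P-Q\|_1=\vartheta d'+\eta_--t$. So $(P,Q)$ is near if $d'<t$ and far
if $d'\geq b$. Let $\Pi_0$ be its law under hypothesis $0$ given $d'<t$, and
let $\Pi_1$ be its law under hypothesis $1$ given $d'\geq b$.

Both conditions are likely. Under hypothesis $0$, \eqref{eq:nu-small} and
$Z\geq N\lambda/2$ give $\E d'\leq\kappa t$. Hence $d'<t$ with probability at
least $0.9$.

Under hypothesis $1$, the variables $\min\{|x_k-y_k|,h/\kappa\}$ have mean at
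least $2(1-3\kappa)h$. The variables $x_k+y_k$ lie in $[0,3\mu]$ and have mean
at most $2(1+2\kappa)\lambda$. By the Hoeffding and Chernoff bounds, outside an
event of probability $e^{-cN}+e^{-cN\lambda/\mu}$,
\[
    \sum_k|x_k-y_k|\geq2(1-4\kappa)hN,
    \qquad
    Z\leq(1+3\kappa)\lambda N.
\]
These imply $d'\geq2(1-7\kappa)h/\lambda=b$. Since
$N\lambda/\mu=\min\{N,4n/J\}$ and the ratios \eqref{eq:large} are large, the
exceptional probability is at most $e^{-\ell}$.

\smallskip\noindent\emph{Step 4: the divergence.}
Suppose that we observe $\Poi(Z)$ samples from $P'$ and, independently given
the parameters, $\Poi(Z)$ samples from $Q'$. Each $k$ yields four independent
Poisson counts, two with mean $x_k/2$ and two with mean $y_k/2$. The two sums
are sufficient and have law $\Poi(x_k)\otimes\Poi(y_k)$. Let $F_i$ be their
marginal law under the unconditioned hypothesis $i$. Then
\[
    F_1\geq\omega\,\Poi(\mu)\otimes\Poi(\mu),
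    \qquad
    F_1-F_0=(1-\omega)\left(\int\Poi(x)\,\mathrm d(\rho_1-\rho_0)(x)\right)\otimes\Poi(\lambda).
\]
Put $\Delta_j:=\int(x-\mu)^j\,\mathrm d(\rho_1-\rho_0)$. The identity
\[
    \sum_{i\geq0}\frac{\Poi(x)(i)\,\Poi(x')(i)}{\Poi(\mu)(i)}=e^{(x-\mu)(x'-\mu)/\mu},
\]
together with $(\lambda-\mu)^2/\mu\leq J$, gives
\begin{equation}
    \chi^2(F_0\|F_1)\leq\frac{e^J\mu}{\kappa\lambda}\sum_{j\geq1}\frac{\Delta_j^2}{j!\,\mu^j}.
    \label{eq:chi}
\end{equation}
Taylor's theorem and $\E\zeta=0$ give
\[
    |\Delta_j|\leq Cj^2h^2B^{j-2}+jB^{j-1}\int|x-\lambda|\,\mathrm d|\nu|.
\]

In case~(A), $\nu=0$ and $B^2=\mu=\max\{\lambda,1\}$. So \eqref{eq:chi} gives
\[
    N\chi^2(F_0\|F_1)
    \leq\frac{CNh^4}{\lambda\mu}
    \leq Cg^4\min\left\{\frac{n^3}{K^2},\frac{n^2}K\right\}
    \leq Cc_0\ell.
\]
In case~(B), $\Delta_j=0$ for $j\leq8J$. For the other $j$, the bound
$w\leq2B$ and \eqref{eq:caseB} give
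$|\Delta_j|\leq C\sqrt{c_0}\,t\lambda j^2B^{j-1}$. Also
$J^j/j!\leq(e/8)^j$ for $j>8J$, and $e/8<1/e$. Using $B^2=\mu J$, we obtain
\[
    N\chi^2(F_0\|F_1)
    \leq Cc_0N\lambda t^2e^J\sum_{j>8J}\frac{j^4J^j}{j!}
    \leq Cc_0nt^2e^{-J}
    \leq Cc_0\ell,
\]
where the last step uses $n\leq T$ and $e^J\geq X$. For small $c_0$, both cases
give $1+\chi^2(F_0^{\otimes N}\|F_1^{\otimes N})\leq e^{\ell/2}$.

\smallskip\noindent\emph{Step 5: conclusion.}
Take a test on $\lfloor n\rfloor$ samples from each of $P,Q$ that accepts with
probability at least $1/2$ under $\Pi_0$. Let $p$ be its acceptance probability
under $\Pi_1$. In the Poisson experiment, reject if either sample has fewer
than $n$ points. Otherwise put each sample in random order, use it to simulate
samples from $P$ or $Q$, and run the test.

Since $Z\geq2n$ and $n$ is large, there are enough points with probability at
least $0.9$, whatever the parameters. The new test therefore accepts with
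probability at least $0.9^2/2>1/3$ under hypothesis $0$. It accepts with
probability at most $p+e^{-\ell}$ under hypothesis $1$. By \eqref{eq:cs},
$p\geq e^{-\ell/2}/9-e^{-\ell}\geq e^{-\ell}$, because $\ell\geq6$.
\end{proof}

\subsection{Many pairs}

\begin{lemma}[Adaptive direct sum]
\label{lem:direct-sum}
Let $\eta_+\leq2-\varepsilon$ and $\beta\leq1/3$. Consider arrays of $H$ rows
and $A$ columns in which each entry is a near or far pair of laws. Suppose
that, on every such array, an adaptive procedure determines the set of rows
containing a far pair with probability at least $1-\beta$. Then on some array
its expected number of samples is at least
\[
    c\,HA\,n^\star\bigl(\log(3H/\beta)\bigr).
\]
\end{lemma}

\begin{proof}
A rowwise majority vote over $2R+1$ runs fails with probability at most
$(4\beta(1-\beta))^R\leq4\beta(8/9)^{R-1}$. At the price of a constant factor,
we may thus assume that the failure probability is at most
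$\beta':=e^{-10}\beta$. Let $\ell:=\log(H/(5\beta'))$, which exceeds both $6$
and $\log(3H/\beta)$. Take $n=c\,n^\star(\ell)$ and $\Pi_0,\Pi_1$ from
Proposition~\ref{prop:confusable}.

Generate the rows independently. For row $j$, draw a fair bit $\xi_j$. If
$\xi_j=1$, draw one uniformly chosen entry of the row from $\Pi_1$. Draw all
other entries independently from $\Pi_0$. Let $N_{ja}$ be the number of samples
taken from entry $(j,a)$, and suppose that $\sum_{j,a}\E N_{ja}<HAn/16$. Then
$\sum_{j,a}\E[N_{ja}\mid\xi_j=0]<HAn/8$. So at least half of the entries
satisfy $\E[N_{ja}\mid\xi_j=0]\leq n/4$. Fix one of them.

Let $E_j$ be the event that row $j$ is reported to have no far pair and all
other rows are reported correctly. Given $\xi_j=0$, the event
$E_j\cap\{N_{ja}\leq n\}$ has probability at least $1-\beta'-1/4\geq1/2$. This
event defines a randomized test on $\lfloor n\rfloor$ samples from each law of
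entry $(j,a)$. The test simulates the other rows, and it draws the rest of row
$j$ from $\Pi_0$. By confusability, $E_j$ has probability at least $e^{-\ell}$
given that row $j$ has its far pair in column $a$.

The events $E_j\cap\{\xi_j=1\}$ are disjoint, and each is a failure. Hence
\[
    \beta'\geq\frac{HA}2\cdot\frac1{2A}\,e^{-\ell}=\frac54\beta',
\]
a contradiction. So some array requires at least $HAn/16$ samples in
expectation, and \eqref{eq:scaling} completes the proof.
\end{proof}

\section{The cost of calibration}
\label{sec:main}

\subsection{Learning the cover instance}

\begin{theorem}[Optimal cover calibration]
\label{thm:cover}
Let $M,K\geq2$, $A_0\geq1$, $0<\beta\leq1/3$, and $0<\eta_-<\eta_+\leq2$. For
every dictionary, a one-shot procedure solves the cover task with at most
\[
    C\,MA_0\,n^\star\bigl(\log(MA_0/\beta)\bigr)
\]
samples, where $C$ is absolute. If $\eta_+\leq2-\varepsilon$, then
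\[
    \Ncov\geq c\,MA_0\,n^\star\bigl(\log(MA_0/\beta)\bigr),
\]
where $c>0$ depends only on $\varepsilon$. The lower bound holds for the
dictionary in which each evaluation is its own module.
\end{theorem}

\begin{proof}
Let $\ell:=\log(M^2A_0/\beta)$, and take $n\geq\ell$, $J$ and $s$ from
Lemma~\ref{lem:means}. Draw $4n$ samples from each $Q_i^a$, and give each law
its own Poisson process. Use the first $3n$ samples as the arrivals of that
process and the other $n$ for the empirical law. A process has more than $3n$
arrivals with probability at most $e^{-n}\leq e^{-\ell}$, and we count this as
a failure.

Compute \eqref{eq:statistic} for every pair of candidates under every
evaluation. Put $(i,j)$ in $\widehat{\mathcal C}_u$ if its statistic is at
least $\eta_-+s$ for some $a\in\mathcal A_u$. By \eqref{eq:concentration}, with
probability at least $1-(M+2m)A_0e^{-\ell}=1-\beta$, no process overflows and
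every statistic differs from its mean by less than $s$. Then all far pairs
reach the threshold and no near pair does. The sample bound follows from
\eqref{eq:scaling}.

For the lower bound, group the candidates into $\lfloor M/2\rfloor$ disjoint
pairs. Together with the evaluations, these give
$H:=\lfloor M/2\rfloor A_0\geq MA_0/3$ pairs of laws that can be specified
independently. If each is near or far, a correct output tells which are far.
Apply Lemma~\ref{lem:direct-sum} with $A=1$.
\end{proof}

\begin{remark}[How much can be saved]
Let $\ell=\log(MA_0/\beta)$ and $\eta_+\leq2-\varepsilon$. If $K\leq\ell$, then
$n^\star(\ell)\asymp\ell/g^2$, so the procedure of \cite{dasgupta} has optimal
order for the cover task. If $g\leq\eta_-$, then
\[
    n^\star(\ell)\asymp\frac1{g^2}\left(\ell+\frac{K}{\log(e+K/\ell)}\right),
\]
so its sample size can be divided by a factor of order $\log(e+K/\ell)$ and no
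more. A small lower margin allows a polynomial saving. For $\eta_+=1$,
$\ell\leq K$ and $\eta_-\leq\frac12(\ell/K)^{1/3}$, the rate is
$K^{2/3}\ell^{1/3}$ in place of $K$.
\end{remark}

\begin{remark}[Tolerant closeness testing]
\label{rem:tolerant}
Take $M=2$ and $A_0=1$. For $\beta\leq1/3$ and $\eta_+\leq2-\varepsilon$, the
theorem shows that deciding whether two unknown laws are near or far takes on
the order of $n^\star(\log(1/\beta))$ samples, even for sequential tests. Let
$\eta_+=1$ and $\beta=1/3$. For $\eta_-=K^{-a}$ with fixed $0<a<1/3$, the rate
is $K^{1-a}/\log K$, which matches the lower bound of \cite{cjkl}. For
$\eta_-=K^{-1/3}\log K$ and large $K$, it is $K^{2/3}\log K/\log\log K$. This
lies strictly between their bounds $K^{2/3}$ and $K^{2/3}\log K$.
\end{remark}

\begin{remark}[Margins close to $2$]
The lower bound needs some restriction on $\eta_+$. When $\eta_+=2$, far pairs
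have disjoint supports, while a near pair has a category of mass at least
$g/(2K)$ under both laws. Looking for a common category then takes
$O(K\ell/g)$ samples, which is $o(\ell/g^2)$ for fixed $K$ as $g\to0$. We do
not determine the optimal rate as $\eta_+\to2$.
\end{remark}

\subsection{Learning only a design}

A design relies on at most $m$ of the $mA_0$ comparisons. Checking only those
comparisons carefully removes $A_0$ from the logarithm.

\begin{theorem}[Optimal design calibration]
\label{thm:design}
Let $M,K\geq2$, $A_0\geq2M$, $0<\beta\leq1/3$, and $0<\eta_-<\eta_+\leq2$. Then
\[
    \Ndes\leq C\,MA_0\,n^\star\bigl(\log(M/\beta)\bigr),
\]
where $C$ is absolute. If $\eta_+\leq2-\varepsilon$, then also
\[
    \Ndes\geq c\,MA_0\,n^\star\bigl(\log(M/\beta)\bigr),
\]
where $c>0$ depends only on $\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $\ell:=\log(M^4/\beta)$, and take $n,J,s$ from Lemma~\ref{lem:means}. A
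\emph{triple} $(i,j,a)$, with $i<j$, stands for the pair $(Q_i^a,Q_j^a)$. Its
estimate at level $k\geq0$ is the average of $8^k$ independent copies of
\eqref{eq:statistic}. For the analysis, regard all these estimates as drawn in
advance.

Put $s_k:=2^{-k}s$. An estimate at level $k$ is \emph{accurate} if it differs
from its mean by less than $s_k$. By \eqref{eq:concentration}, it is inaccurate
with probability at most $2\exp(-2^k\ell)$. The triple \emph{passes} level $k$
if the estimate is at least $\eta_-+3s_k$. We use two facts.
\begin{enumerate}
    \item At an accurate level, a far triple passes and a near triple fails.
    This follows from Lemma~\ref{lem:means}.
    \item A triple that passes level $k-1$ and fails level $k$ is inaccurate at
    one of these levels, whatever its distance. This holds because the two
    thresholds differ by $s_{k-1}+s_k$.
\end{enumerate}

Let $k_*$ be the least integer with $2^{k_*}\ell\geq\ell+\log A_0$. First
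compute all estimates at level $0$, sharing the samples of each law among the
triples that involve it. This takes $2nMA_0$ samples in expectation. Discard
the triples that fail, and continue in rounds.

In each round, find a cheapest design whose evaluations supply a surviving
triple for every pair of candidates. If there is none, report that no
$\eta_+$-separating design exists. Otherwise select one such triple for each
pair. For $k=1,\ldots,k_*$ in turn, examine the selected triples at level $k$.
Use fresh samples, except that an estimate computed in an earlier round is
reused. At the first failure, discard that triple and start a new round. If
there is no failure, return the design.

To prove correctness, fix a cheapest $\eta_+$-separating design, if one exists,
and $m$ far triples that witness its separation. Outside an event of
probability $m\sum_{k\geq0}2\exp(-2^k\ell)\leq4me^{-\ell}$, these triples are
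never discarded. The procedure then returns a design of no greater cost.
Outside an event of probability $2mA_0\exp(-2^{k_*}\ell)\leq2me^{-\ell}$, no
near triple passes level $k_*$. Any returned design is then
$\eta_-$-separating. The total failure probability is at most
$6me^{-\ell}\leq\beta$.

A round that ends at level $k$ computes at most $2m8^k$ copies of the
statistic. Charge each unsuccessful round to the triple that it discards. By
the second fact, the expected number of copies in these rounds is at most
\[
    mA_0\sum_{k\geq1}4\exp(-2^{k-1}\ell)\cdot2m8^k
    \leq Cm^2A_0e^{-\ell}\leq CA_0.
\]
Since $2^{k_*}\leq2(2+\log(A_0/M))$, the last round computes at most
$2m8^{k_*}\leq CMA_0$ copies. The decision to compute a copy is made before its
samples are drawn, so each copy costs $4n$ samples in expectation. The upper
bound follows from \eqref{eq:scaling}.

\smallskip\noindent\emph{Lower bound.}
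Let $H:=\lfloor M/2\rfloor$, and call $\{2j-1,2j\}$ block $j$, for $j\in[H]$.
For each block create two deterministic evaluations. Its \emph{marker} returns
category $1$ for the two candidates in the block and category $2$ for all
others. Its \emph{reserve} returns category $1$ for candidate $2j$ and category
$2$ for all others. The remaining $A:=A_0-2H\geq A_0/2$ evaluations give the
blocks an arbitrary $H\times A$ array of near and far pairs. Make each
evaluation a module. Reserves cost $1$, and all other modules cost $1/(2A_0)$.

Suppose that exactly $z$ rows have no far pair. The markers separate every two
candidates that do not form a block. So the reserves of these $z$ rows,
together with all cheap modules, form an $\eta_+$-separating design of cost at
most $z+1/2$. Every $\eta_-$-separating design contains these $z$ reserves. A
correct output therefore contains these reserves and no others, and so it
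reveals which rows contain a far pair. Lemma~\ref{lem:direct-sum} and
$3H\geq M$ give the lower bound.
\end{proof}

\begin{remark}[Approximate cover solvers]
The upper bound remains valid with an approximate cover solver, with the cost
guarantee weakened by its approximation factor. The lower bound in
Theorem~\ref{thm:design} is proved only for the exact cost guarantee of
Definition~\ref{def:tasks}.
\end{remark}

\end{document}
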